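# FEEDFORWARD NETS THAT STORE TWO LABELS PER WEIGHT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many points in general position can be classified arbitrarily by a feedforward net. With $N$ inputs and one layer of $k$ hidden units, thresholds guarantee $Nk+1$ points, and a theorem of Sontag excludes more than about $2Nk$ for any tame activation. We show that every activation with a dip, including GELU, SiLU and Mish, guarantees $2Nk+1$ points. For these three activations, every fully connected architecture with $W$ parameters and $U$ hidden units has capacity between $2W-4U-1$ and $2W+1$. The standard sigmoid guarantees at least $4N\lfloor k/3\rfloor+1$ points. In the other direction, direct input to output connections raise the capacity of threshold nets to at most $(N+1)(k+1)$. If a margin independent of the data is required, a continuous sigmoid doubles the capacity in dimension $N\ge2$ exactly when it overshoots one of its limits.

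## 1 Introduction

This paper concerns the number of hidden units needed to sort a finite set of inputs into two prescribed classes. The labels are arbitrary, and the only assumption on the inputs is that they are in general position. The answer is known to be proportional to the number of points divided by the number of inputs. We are interested in the constant of proportionality, since that is where one activation function differs from another.

For a single input, Sontag [13] discovered that the classification power of a net of threshold units is doubled by either of two changes: replacing the thresholds by sigmoids, or connecting the input directly to the output. He found the same gain on special planar sets, and conjectured corresponding lower bounds on the Vapnik-Chervonenkis dimension for any number $N$ of inputs. That dimension later turned out to be of order at least $Nk\log k$ already for $k$ plain thresholds when $N\ge4$ [5], so those bounds hold there for a reason unrelated to doubling. The comparison remains meaningful for another measure introduced in [13], the largest $n$ for which a *dense* family of $n$-point sets can be classified in every way. We call this number the capacity.

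Baum's construction [1] shows that one hidden layer of $k$ thresholds has capacity at least about $Nk$, and the exact value is $Nk+1$ (Sakurai [12]; see also [7]). This is one label per weight. Sontag later proved that a tame family with $W$ parameters has capacity at most $2W+1$ [14]. This is two labels per weight.

For rectifiers and smooth activations, the constructions in [2], [10], [17] have the right order of magnitude but do not exceed Baum's rate. For instance, Madden and Thrampoulidis [10] interpolate real values at about $Nk/2$ generic points. Deep nets are treated, up to constant or logarithmic factors, in [9], [16], [17]. No method based on interpolating arbitrary real values can give more than one label per parameter. The factor two in Cover's theorem [4], and its multilayer version [7], refers to a fraction of the labelings rather than to all of them. The comparisons of activations in [18] refer to random data.

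We close the gap between one and two labels per weight for GELU, SiLU and Mish. The answer is two, both for a single hidden layer and for fully connected nets of any depth. For the standard sigmoid we obtain at least $4/3$. To our knowledge, no rate above one was known for one hidden layer with any of these activations. We also prove that direct connections double the capacity of threshold nets only in dimension one.

The reason for the gain is geometric. Baum isolates $N$ points of the smaller class in a thin slab, at the price of two units. A bump-shaped activation would clearly do this with one. A GELU unit also has a small negative dip, but next to the dip it is large and positive on a whole half-space. That half-space is harmless if the dip is placed on a facet of the convex hull of the negative points not yet treated, because every untreated point beyond the facet is meant to be positive. A monotone activation has no dip. However, three nearly equal units can produce one, and their exponential tails can pick out $N$ further points at the same time.

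Definitions occupy the next two sections, and Section 4 states the results. After two lemmas we prove the upper bounds, and then the lower bounds. Monotone activations and deep nets each have a section of their own. The last section lists what remains open, which includes the exact constant for the standard sigmoid.

## 2 Dichotomies

We keep the terminology of [13]. A *dichotomy* of a finite set $S\subseteq\mathbb R^N$ is a partition into a negative class $R$ and a positive class $S\setminus R$. A function *implements* it if it is negative on $R$ and positive on $S\setminus R$. A class $\mathcal F$ of functions *shatters* $S$ if it implements all dichotomies of $S$.

The *capacity* $\mu(\mathcal F)$ is the largest $n$ such that the $n$-tuples of distinct points shattered by $\mathcal F$ are dense in $(\mathbb R^N)^n$. To prove $\mu(\mathcal F)<n$, it suffices to find a nonempty open set of $n$-tuples, none of which is shattered.

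A set is in *general position* if each of its subsets with at most $N+1$ elements is affinely independent. Such sets are dense, and our lower bounds hold for every one of them. All our classes are closed under $f\mapsto -f$. Hence a class that implements every dichotomy with $|R|\le m$, on every set in general position, has capacity at least $2m+1$.

## 3 Nets

A *$(k,\theta)$-net* is a function

$$f(u)=w_0+\sum_{i=1}^k w_i\,\theta(p_i(u)),\qquad u\in\mathbb R^N, \tag{1}$$

where the $p_i$ are affine. It has $(N+2)k+1$ parameters. A net *with direct connections* has an additional term $v_0\cdot u$. The capacities of these two classes are written $\mu(k,\theta,N)$ and $\mu^d(k,\theta,N)$. Neither class changes when $\theta(x)$ is replaced by $a\theta(\pm x)+b$ with $a\ne0$. We call such a replacement a *normalization*.

The threshold $\mathcal H(x)$ equals $1$ for $x>0$ and $0$ otherwise. The standard sigmoid is $\sigma(x)=1/(1+e^{-x})$, and $\tanh$ gives the same nets. By a *sigmoid* we mean any function with finite and distinct limits at $\pm\infty$. (The differentiability condition of [13] will not be needed.) A sigmoid *overshoots* if it takes a value outside the closed interval between its limits.

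**Definition 3.1** An activation $\theta$ *has a dip* if, after normalization,

$$\lim_{x\to-\infty}\theta(x)=0,\qquad \liminf_{x\to+\infty}\theta(x)>0,\qquad \theta(c)<0\ \text{ for some } c. \tag{2}$$

The lower limit may be infinite. □

Every overshooting sigmoid has a dip. So do

$$\mathrm{GELU}(x)=x\Phi(x),\qquad \mathrm{SiLU}(x)=x\sigma(x),\qquad \mathrm{Mish}(x)=x\tanh\big(\log(1+e^x)\big),$$

where $\Phi$ is the normal distribution function. These three are real-analytic.

An activation or a family of functions is *tame* if it is definable in an o-minimal expansion of the real field. All the specific activations named in this paper are tame, since they are definable in the Pfaffian closure of the real field [15].

A *fully connected net of widths* $k_1,\dots,k_L$ has $k_0=N$ inputs. Its $l$th layer applies an affine map $\mathbb R^{k_{l-1}}\to\mathbb R^{k_l}$, followed by $\theta$ in each coordinate. The output is an affine function of the last layer. The numbers of hidden units and of parameters are

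$$U=\sum_{l=1}^L k_l,\qquad W=\sum_{l=1}^L (k_{l-1}+1)k_l+k_L+1 .$$

We also use a capacity with a uniform margin. Say that $S$ is *$B$-shattered* if each of its dichotomies is implemented by a net (1) with all $|w_i|\le B$ and with $|f|\ge1$ on $S$. The $p_i$ remain unrestricted. Let $\mu_*(k,\theta,N)$ be the largest $n$ such that, for some $B$, the $B$-shattered $n$-tuples are dense.

## 4 Statement of Classification Results

Throughout, $k,N\ge1$. The main results are the first two.

**Theorem 1** *Assume that $\theta$ has a dip. On any finite set in general position in $\mathbb R^N$, every dichotomy whose smaller class has at most $Nk$ points is implemented by a $(k,\theta)$-net. Hence $\mu(k,\theta,N)\ge 2Nk+1$. If $\theta$ is also tame, then*

$$2Nk+1\ \le\ \mu(k,\theta,N)\ \le\ 2(N+2)k+3 .$$

**Theorem 2** *Assume that $\theta$ has a dip and is real-analytic and tame. For every input dimension, depth and sequence of widths, the class $\mathcal F$ of fully connected nets satisfies*

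$$2W-4U-1\ \le\ \mu(\mathcal F)\ \le\ 2W+1 .$$

*Every set of $2W-4U-1$ points in general position is shattered.*

The upper bounds in both statements are Sontag's [14], and they hold for all tame activations. Thus no tame activation improves on the lower bound of Theorem 1 by a factor larger than $1+3/N$. Theorem 2 determines the capacity asymptotically whenever $W/U\to\infty$.

**Theorem 3** *If $\theta$ is the standard sigmoid, softplus or ELU, then $(k,\theta)$-nets shatter every set of $4N\lfloor k/3\rfloor+1$ points in general position in $\mathbb R^N$.*

When $N\ge7$ and $k$ is a multiple of $3$, this is more than the number of parameters.

The next two results say when doubling fails.

**Theorem 4** $\quad\mu^d(k,\mathcal H,N)\le (N+1)(k+1)$.

For $N=1$ this is the exact value $2k+2$ found in [13]. For $N=2$ it replaces the upper bound $4k+3$ of [13] by $3k+3$. Since $\mu(k,\mathcal H,N)=Nk+1$, direct connections add at most $k+N$ points in any dimension.

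**Theorem 5** *Let $\theta$ be any continuous sigmoid.*

1. *If $\theta$ overshoots, then $\mu_*(k,\theta,N)=2Nk+1$.*
2. *If $\theta$ does not overshoot, then $Nk+1\le\mu_*(k,\theta,N)\le(N+1)k+1$.*
3. *If $\theta$ is monotone, then $\mu_*(k,\theta,N)=Nk+1$.*

Tameness is not assumed here. In particular, the third statement covers the increasing analytic sigmoid of [13] for which $\mu(2,\theta,1)=\infty$.

## 5 Some Basic Lemmas

**Lemma 5.1** Let $S\subseteq\mathbb R^N$ be finite and in general position, and let $R\subseteq S$ be nonempty. There are a set $F\subseteq R$ with $|F|=\min(N,|R|)$ and an affine function $p$ such that

$$p=0\text{ on }F,\qquad p<0\text{ on }R\setminus F,\qquad p\ne0\text{ on }S\setminus F .$$

*Proof.* If $|R|>N$, the convex hull of $R$ has dimension $N$. Let $p\le0$ be the inequality defining one of its facets. The hyperplane $p=0$ contains at least $N$ points of $R$, and by general position at most $N$ points of $S$.

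If $|R|\le N$, take $F=R$. No other point of $S$ lies in the affine span of $F$, so a generic affine function vanishing on $F$ has the required properties. ∎

The second lemma is standard, and is used only for deep nets.

**Lemma 5.2** Let $\theta$ be real-analytic and not a polynomial, and let $Z\subseteq\mathbb R^d$ be finite. For an open dense set of affine functions $p_1,\dots,p_k$, the map $z\mapsto(\theta(p_1(z)),\dots,\theta(p_k(z)))$ is injective on $Z$, and the image of $Z$ is in general position in $\mathbb R^k$.

*Proof.* Fix distinct points $z_1,\dots,z_m\in Z$ with $m\le k+1$. The functions $\theta\circ p$, with $p$ affine, span a dense subspace of the continuous functions on any compact set [8]. They therefore span all functions on $\{z_1,\dots,z_m\}$, and the constant $1$ can be completed to a basis by $m-1$ of them.

It follows that some $m\times m$ minor of the matrix with rows $(1,\theta(p_1(z_j)),\dots,\theta(p_k(z_j)))$ is a nonzero analytic function of the coefficients of the $p_i$. It is then nonzero on an open dense set. Intersect these sets over all choices of $z_1,\dots,z_m$. ∎

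## 6 Upper Bounds

We first recall Sontag's bound. The short proof is included so that it is available for every o-minimal structure, as is needed for GELU.

**Proposition 6.1** ([14]) A tame family $\{f_a: a\in\mathbb R^W\}$ has capacity at most $2W+1$.

*Proof.* We use the basic dimension theory of definable sets [6, Chapter 4]. The boundary $\Gamma_a$ of $\{f_a>0\}$ has dimension at most $N-1$. Put $m=W+1$. The definable set $Z=\bigcup_a\Gamma_a^m$ has dimension at most $W+m(N-1)<mN$, so it is nowhere dense. Choose $m$ disjoint open balls whose product misses $Z$.

Place any two distinct points in each ball, with opposite labels. If $f_a$ implemented this dichotomy, $\Gamma_a$ would meet all the balls, which is impossible. So an open set of $2m$-tuples fails to be shattered. ∎

### 6.1 Lacunary Sequences

The other upper bounds use rapidly spreading points with alternating labels. Configurations of this general kind are a familiar tool in discrete geometry; see for instance [3].

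For distinct points $u_1,\dots,u_n\in\mathbb R^N$, put $e_j=u_{j+1}-u_j$, and call the segment from $u_j$ to $u_{j+1}$ *edge $j$*. For an increasing $N$-tuple $I=(i_1,\dots,i_N)$, let

$$D_I=\det(e_{i_1},\dots,e_{i_N}).$$

The sequence is *$\varepsilon$-lacunary* if all $D_I$ are positive, and $D_I<\varepsilon D_J$ whenever $I\ne J$ and $I\le J$ in each coordinate.

This is an open condition, and it can be met for every $\varepsilon>0$. Indeed, take $e_j=(\rho^j,\rho^{2j},\dots,\rho^{Nj})$. Vandermonde's formula gives $D_I\sim\rho^{\,i_1+2i_2+\dots+Ni_N}$ as $\rho\to\infty$.

We shall use the identity

$$\sum_{r=0}^N(-1)^r\,Y_r\,y_r=0, \tag{3}$$

valid for any $y_0,\dots,y_N\in\mathbb R^N$, where $Y_r$ is the determinant of these vectors with $y_r$ omitted.

**Lemma 6.2** Let the sequence be $\varepsilon$-lacunary, let $p$ be affine, and let $M\ge0$. Suppose that $j+1=j_1<j_2<\dots<j_{N+1}$, and that $(-1)^r p(u_{j_r})\ge-M$ for all $r$. Then

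$$p(u_j)-p(u_{j+1})\le 2MNn^N\varepsilon .$$

*Proof.* Take $y_0=e_j$, and $y_r=u_{j_{r+1}}-u_{j_r}$ for $1\le r\le N$. These vectors are sums of the $e_i$ over consecutive disjoint blocks of indices. Hence each $Y_r$ is a sum of at most $n^N$ minors $D_I$, all with $I\le J:=(j_2-1,\dots,j_{N+1}-1)$. The minor $D_J$ occurs in $Y_0$ and in no other $Y_r$. So $0<Y_r<n^N\varepsilon Y_0$ for $r\ge1$.

Applying the linear part of $p$ to (3) gives

$$Y_0\big(p(u_j)-p(u_{j+1})\big)=\sum_{r=1}^N(-1)^rY_r\big(p(u_{j_{r+1}})-p(u_{j_r})\big)\le 2M\sum_{r=1}^N Y_r ,$$

and the claim follows. ∎

### 6.2 Direct Connections

We prove Theorem 4. Let $n=(N+1)(k+1)+1$, and take an $\varepsilon$-lacunary sequence, with $\varepsilon$ to be chosen in terms of $k$ and $N$. Suppose that

$$f(u)=w_0+v_0\cdot u+\sum_{i=1}^k w_i\mathcal H(p_i(u))$$

alternates in sign along it.

Each $\mathcal H\circ p_i$ changes value across at most $N$ edges. Indeed, the increments of $p_i$ along successive such edges have alternating signs, and $N+1$ of them would contradict (3), because all $D_I$ are positive. So the set $E$ of edges across which no unit changes value has at least $n-1-Nk=k+N+1$ elements.

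For $j\in E$, the vector of hidden outputs has a constant value $s_j\in\{0,1\}^k$ on edge $j$, and $f$ is affine on that edge. Since $f$ changes sign there, $v_0\ne0$, and $f$ vanishes at a point $z_j=u_j+\tau_je_j$ with $0<\tau_j<1$. Writing $w=(w_1,\dots,w_k)$, we have

$$w_0+w\cdot s_j+v_0\cdot z_j=0\qquad(j\in E). \tag{4}$$

The vectors $(1,s_j)$ lie in $\mathbb R^{k+1}$. So there are at least $N$ indices $j\in E$ for which $(1,s_j)$ is a linear combination of the $(1,s_i)$ with $i\in E$ and $i<j$. Choose $N$ such indices $j_1<\dots<j_N$. To each chosen index $j$ we attach a vector $y_j$ orthogonal to $v_0$.

*Case 1: $j-1\in E$.* Then $s_{j-1}=s_j$, and by (4) we may take

$$y_j=z_j-z_{j-1}=\tau_je_j+(1-\tau_{j-1})e_{j-1}.$$

*Case 2: $j-1\notin E$.* Write $(1,s_j)=\sum_{i}\alpha_i(1,s_i)$, using linearly independent vectors with $i\in E$ and $i<j$. Then $\sum\alpha_i=1$. Only finitely many such relations among binary vectors exist, so $\sum|\alpha_i|\le C$ for some $C\ge1$ depending only on $k$. By (4) we may take

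$$y_j=\sum_i\alpha_i(z_j-z_i)=\tau_je_j+e_{j-1}+\sum_{i\le j-2}\beta_{ji}e_i,\qquad|\beta_{ji}|\le C .$$

Expand $\det(y_{j_1},\dots,y_{j_N})$ multilinearly. Each term selects an edge vector $e_{i_r}$ from each $y_{j_r}$. Call a term *principal* if $i_r\in\{j_r-1,j_r\}$ for all $r$. Its indices are then nondecreasing, so it is nonnegative. The largest principal term $T$ is positive, as the choice $i_r=j_r$ shows.

Now take a nonzero term which is not principal. Replace each index $i_r\le j_r-2$ by $j_r-1$. Such indices arise only in Case 2, where $e_{j_r-1}$ has coefficient $1$. We claim that the new indices $i'_r$ are distinct. An equality could only have the form

$$i'_{r-1}=j_{r-1}=j_r-1=i'_r .$$

The first of these two indices was not replaced, since it equals $j_{r-1}$. The second was not replaced either, since $j_r$ falls under Case 1. The original term would then have had a repeated index and been zero.

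Thus the new indices give a positive principal term, and they dominate the sorted old ones in each coordinate. By lacunarity, the original term is at most $C^N\varepsilon T$ in absolute value.

There are at most $n^N$ terms. If $\varepsilon<(nC)^{-N}$, the determinant is therefore positive. The $y_{j_r}$ then span $\mathbb R^N$, which forces $v_0=0$, a contradiction. No $\varepsilon$-lacunary $n$-tuple is shattered, and Theorem 4 follows. ∎

### 6.3 Uniform Margins

We prove the upper bounds in Theorem 5. Normalize $\theta$ to have limits $0$ at $-\infty$ and $1$ at $+\infty$. Fix $n$ and $B$, and put $\delta=2/(kB)$. Choose $M$ so that $|\theta(x)-\mathcal H(x)|<\delta/2$ for $|x|>M$. Since $\theta$ is uniformly continuous, there is $\eta>0$ such that $|x-x'|\le\eta$ implies $|\theta(x)-\theta(x')|<\delta$.

Take any $\varepsilon$-lacunary sequence with $2MNn^N\varepsilon<\eta$. Suppose that a net with all $|w_i|\le B$ satisfies $(-1)^jf(u_j)\ge1$ for all $j$. For each edge $j$, some unit $w\,\theta\circ p$ satisfies

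$$(-1)^jw\,\big(\theta(p(u_j))-\theta(p(u_{j+1}))\big)\ge2/k .$$

We say that this unit *serves* the edge. There are $n-1$ edges, so it is enough to show that one unit serves at most $2N$, $N+1$ and $N$ edges in the three cases of the theorem.

Fix a unit. Call $u_j$ *high* if $(-1)^jw>0$, and *low* otherwise. On a served edge, $\theta\circ p$ is larger at the high endpoint than at the low one by at least $\delta$. Consequently the two values of $p$ differ by more than $\eta$, the smaller is at most $M$, and the larger is at least $-M$.

Let $j$ be the first served edge, and choose $\tilde p=\pm p$ with $\tilde p(u_j)-\tilde p(u_{j+1})>\eta$. Then $\tilde p(u_{j+1})\le M$. Lemma 6.2 shows that

> $(*)$ there are no $N$ points after $u_{j+1}$ at which, in order, $\tilde p\ge-M$, $\tilde p\le M$, $\tilde p\ge-M$, and so on.

If $2N+1$ edges were served, then the first, third, $\dots$, $(2N+1)$st would have no endpoints in common. One suitable endpoint from each of the last $N$ of these would contradict $(*)$. This gives the bound $2N$.

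Now assume $0\le\theta\le1$. On a served edge, $\theta\circ p$ is at least $\delta$ at the high endpoint and at most $1-\delta$ at the low one. So $p\ge-M$ at the high endpoint and $p\le M$ at the low one.

Start at $u_{j+1}$. From each later served edge in turn, select the endpoint whose parity is opposite to that of the previous selection. The selected points have increasing indices and are alternately high and low. If there were $N+1$ of them, omitting either the first or the last would contradict $(*)$. Hence at most $N+1$ edges are served in all.

If $\theta$ is monotone, then $\tilde p=p$ exactly when $u_j$ is high. The first selected point has the parity of $u_j$, so it satisfies $\tilde p\ge-M$ and no omission is needed. Hence at most $N$ edges are served. ∎

## 7 Lower Bounds

The next construction borrows two ideas. Passing each hyperplane through $N$ points of the smaller class is due to Baum [1]. Removing points in stages, with earlier units outweighing later ones, is the sequential scheme of Marchand, Golea and Ruján [11]. The new point is that a dip placed on a facet of the negative class lets a single unit carry out a whole stage.

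**Proposition 7.1** Assume (2). Let $S$ be finite and in general position, and let $R\subseteq S$ have at most $Nk$ points, where $k\ge0$. Then some $(k,\theta)$-net satisfies $f<-1$ on $R$ and $f>1$ on $S\setminus R$. If $\theta$ is bounded, its output weights can be bounded in terms of $\theta$ and $k$ alone.

*Proof.* We use induction on $k$. If $R$ is empty, take $f=2$. Otherwise take $F$ and $p$ from Lemma 5.1. Since $|R\setminus F|\le N(k-1)$, the inductive hypothesis applied to $S\setminus F$ gives a $(k-1,\theta)$-net $g$ with $g<-1$ on $R\setminus F$ and $g>1$ on $S\setminus R$. Put

$$w=\frac{2+\max_F|g|}{|\theta(c)|},\qquad f_\lambda=g+w\,\theta(c+\lambda p).$$

There are three kinds of points.

- On $F$ we have $p=0$, so $f_\lambda\le-2$ for every $\lambda$.
- On $R\setminus F$ we have $p<0$, so $f_\lambda\to g<-1$ as $\lambda\to+\infty$.
- On $S\setminus R$ we have $p\ne0$, so $\liminf f_\lambda\ge g>1$, whatever the sign of $p$.

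Since $S$ is finite, any large enough $\lambda$ works. If $\theta$ is bounded, then $|g|$, and hence $w$, is bounded in terms of $\theta$ and the output weights of $g$. ∎

Propositions 7.1 and 6.1 prove Theorem 1. Proposition 7.1 and Section 6.3 prove the first statement of Theorem 5.

For the other two statements we need $\mu_*(k,\theta,N)\ge Nk+1$. This follows from the known bound for thresholds [1], [12], which we recall in a form with bounded weights. Let $|S|=Nk+1$, with labels $\pm1$. Given $F\subseteq S$ with $1\le|F|\le N$, choose an affine $p$ whose zeros in $S$ are exactly $F$, and an affine $q$ equal to the labels on $F$. For small $\varepsilon>0$, the function

$$2\mathcal H(p+\varepsilon q)-2\mathcal H(p-\varepsilon q)$$

equals twice the label on $F$ and vanishes on $S\setminus F$. Thus two units correct any $N$ errors of a $\pm1$-valued function.

If $k$ is even, one of the constants $\pm1$ makes at most $Nk/2$ errors. If $k$ is odd, take $|F|=N$. The two functions $2\mathcal H(\pm p+\varepsilon q)-1$ are both correct on $F$ and are opposite on $S\setminus F$, so one of them makes at most $N(k-1)/2$ errors.

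In both cases $k$ thresholds reproduce the labels, with output weights at most $2$ in absolute value and with no argument vanishing on $S$. Normalize $\theta$ to have limits $0$ and $1$, replace each $\mathcal H(x)$ by $\theta(\lambda x)$ with $\lambda$ large, and double the net. This completes the proof of Theorem 5. ∎

## 8 Some Monotone Activation Functions

In this section $\theta$ is one of three functions: the standard sigmoid $\sigma$, the softplus $\log(1+e^x)$, or the normalized ELU, which equals $e^x$ for $x\le0$ and $1+x$ for $x>0$.

**Lemma 8.1** There are numbers $\kappa_\lambda$ such that, as $\lambda\to+\infty$ with $x$ and $a$ fixed, the function

$$\psi_\lambda(x,a)=a^2\theta''(\lambda x)-\theta'(\lambda x)+\kappa_\lambda\,\theta(\lambda x)$$

has the following properties.

1. If $x<0$, then $e^{\lambda|x|}\psi_\lambda(x,a)\to a^2-1$.
2. If $0<x<1$, then $\limsup e^{\lambda|x|}\psi_\lambda(x,a)\le-1$.
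3. If $x>1$, then $\psi_\lambda(x,a)>0$ for large $\lambda$.

*Proof.* For $\sigma$, take $\kappa_\lambda=e^{-\lambda}$. The identities $\sigma''(y)=-\sigma'(y)\tanh(y/2)$ and $\sigma(y)=\sigma'(y)(1+e^y)$ give

$$\psi_\lambda(x,a)=\sigma'(\lambda x)\Big[-a^2\tanh(\lambda x/2)-1+e^{-\lambda}+e^{\lambda(x-1)}\Big].$$

Here $e^{\lambda|x|}\sigma'(\lambda x)\to1$. The bracket tends to $a^2-1$, $-a^2-1$ and $+\infty$ in the three cases.

For the other two activations, take $\kappa_\lambda=1/\lambda$. As $y\to-\infty$, each of $\theta(y)$, $\theta'(y)$ and $\theta''(y)$ is asymptotic to $e^y$, which gives the first property. For $x>0$ we have $\psi_\lambda(x,a)\to x-1$, which gives the other two. ∎

Theorem 3 follows from the next statement, with $m=\lfloor k/3\rfloor$.

**Proposition 8.2** Let $S$ be finite and in general position, and let $R\subseteq S$ have at most $2Nm$ points. Then some $(3m,\theta)$-net is negative on $R$ and positive on $S\setminus R$.

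*Proof.* We use induction on $m$, the case of empty $R$ being trivial. Take $F$ and $p$ from Lemma 5.1. Multiply $p$ by a large positive number, add $1/2$, and perturb it slightly. We may then assume that $p$ is injective on $S$ and that

$$0<p<1\text{ on }F,\qquad p<-1\text{ on }R\setminus F,\qquad|p|>1\text{ on }S\setminus R .$$

Let $G$ consist of the $\min(N,|R\setminus F|)$ points of $R\setminus F$ at which $p$ is largest, and put $R'=R\setminus(F\cup G)$. There is a number $\delta$ such that $|p|<\delta$ on $F\cup G$ and $|p|>\delta$ on $R'$.

By Lemma 5.1 applied to $G$, and rescaling, there is an affine $q$ with $q=0$ on $G$ and $|q|\ge2$ on $S\setminus G$. (If $G$ is empty, take $q=2$.) Since $|R'|\le2N(m-1)$, there is also a $(3m-3,\theta)$-net $g$ that is negative on $R'$ and positive on $S\setminus R$.

Consider

$$f_\lambda(u)=g(u)+e^{\lambda\delta}\,\psi_\lambda(p(u),q(u)).$$

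By Lemma 8.1, as $\lambda\to+\infty$ the second term

- tends to $-\infty$ on $F$, by property 2;
- tends to $-\infty$ on $G$, by property 1 with $a=0$;
- tends to $0$ on $R'$, by property 1 and $|p|>\delta$;
- is eventually positive on $S\setminus R$, by property 1 where $p<0$ and property 3 where $p>1$.

Fix $\lambda$ so large that $f_\lambda$ has the required signs, and put $P=\lambda p$. The function $P$ has no zero on $S$, so $\theta$ is smooth near all its values there. Taylor's formula gives, on $S$,

$$\psi_\lambda(p,q)=\lim_{h\to0}\Big[\frac{\theta(P+hq)}{h^2}+\frac{\theta(P-hq-h^2)}{h^2}+\Big(\kappa_\lambda-\frac2{h^2}\Big)\theta(P)\Big].$$

The bracket is a $(3,\theta)$-net. Substituting it for $\psi_\lambda(p,q)$, with $h$ small enough, preserves the finitely many strict inequalities. ∎

## 9 Several Hidden Layers

We prove Theorem 2. The upper bound is Proposition 6.1. For the lower bound, every layer treats its own share of the negative points. One unit in each layer after the first carries forward what has already been decided.

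Assume (2), and note that $\theta$ is not a polynomial. Put

$$m_1=Nk_1,\qquad m_l=k_{l-1}(k_l-1)\quad(2\le l\le L).$$

Then $\sum m_l=W-2U-1$. It therefore suffices to implement every dichotomy with $|R|\le\sum m_l$ on a set $S$ in general position. Choose sets

$$\emptyset=R_0\subseteq R_1\subseteq\dots\subseteq R_L=R,\qquad |R_l\setminus R_{l-1}|\le m_l .$$

Let $\phi_l:\mathbb R^N\to\mathbb R^{k_l}$ denote the map computed by the first $l$ layers. We choose the layers in order, together with affine functions $g_l$ on $\mathbb R^{k_l}$, so that:

(a) $g_l\circ\phi_l$ is negative on $R_l$ and positive on $S\setminus R$;

(b) $\phi_l$ is injective on $S$, and $\phi_l(S)$ is in general position.

At each stage it is enough to arrange (a). That condition is open in the weights of layer $l$, so Lemma 5.2 then gives (b) after a small perturbation of those weights.

For $l=1$, condition (a) follows from Proposition 7.1.

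Let $l\ge2$, and identify $S$ with its image under $\phi_{l-1}$. After adding a small constant to $g_{l-1}$, we may assume that it has no zero on $S$. Proposition 7.1, in dimension $k_{l-1}$, gives a $(k_l-1,\theta)$-net $f$ that is negative on $R_l\setminus R_{l-1}$ and positive on the rest of $S$. Choose $a$ with $0<a<\liminf_{x\to+\infty}\theta(x)$, and choose $w>0$ with $wa>\max_S f$. Put

$$h_\lambda=f-w\,\theta(-\lambda g_{l-1}).$$

As $\lambda\to+\infty$:

- on $R_{l-1}$ we have $g_{l-1}<0$, so $\limsup h_\lambda\le f-wa<0$;
- on $R_l\setminus R_{l-1}$ we have $g_{l-1}\ne0$, so $\limsup h_\lambda\le f<0$;
- on $S\setminus R$ we have $g_{l-1}>0$, so $h_\lambda\to f>0$.

Fix a large $\lambda$. Take the $k_l$ hidden units of $h_\lambda$ as layer $l$, and let $g_l$ be the affine function given by its output weights. This proves (a). Finally, use $g_L$ as the output of the net. ∎

## 10 Conclusions and Remarks

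For one hidden layer, the table gives the capacity divided by $Nk$, as $N$ and $k$ both tend to infinity.

| Hidden units | Labels per weight |
|---|---|
| Thresholds | $1$ (known: [1], [12]) |
| Thresholds with direct connections | $1$ |
| Standard sigmoid, softplus, ELU | between $4/3$ and $2$ |
| GELU, SiLU, Mish, any tame activation with a dip | $2$ |
| Continuous sigmoids without overshoot, uniform margin | $1$ |
| Continuous sigmoids with overshoot, uniform margin | $2$ |

The two ways of doubling capacity found in [13] therefore behave differently once there are several inputs. A direct connection gains at most about one point per unit. A change of activation can gain $N$ points per unit. The gap between classification and interpolation does persist: a smooth family with $W$ parameters cannot interpolate arbitrary real values at more than $W$ points, while the nets of Theorem 2 classify $2W-4U-1$.

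Our results concern the existence of weights, which may be very large. They make no claim about training by gradient descent or about generalization. For the standard sigmoid, Theorem 5 shows that large weights cannot be avoided: any gain over thresholds requires output weights that, relative to the margin, have no bound independent of the data.

Several questions remain open. We have not determined the constant for the standard sigmoid, and in particular we do not know whether it is smaller than $2$. Neither construction applies to the rectifier $\max(x,0)$, which has no dip and no exponential tail. For fixed $N$ and large $k$, the capacity per GELU unit is located only between $2N$ and $2N+4$. Finally, we do not know whether the bound $(N+1)(k+1)$ for direct connections is sharp when $N\ge2$.
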